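# Recovery Guarantees for Distillation Without Forgetting: Bounded Total Memory, Dependent Tasks, and Sharp Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge distillation is a standard remedy for forgetting in continual learning (CL). For general nonlinear models with $p$ parameters, the existing guarantee stores about $p$ samples of every task, and its control of a past task weakens by a factor of $4$ with each new task. We prove that exponential forgetting really occurs for the usual distillation objectives. We then prove that neither this loss nor the growing memory is necessary. We give a distillation rule that stores $\tilde{\mathcal O}(p)$ examples *in total*, for any number of tasks, any input distributions, and any teachers. Given the task identity, it recovers every past task with squared error at most $4+\varepsilon$ times the teacher's error bound, and at most $1+\varepsilon$ times that bound if a few labels are held out. When the tasks are related by a parametrized family of transformations, no task identity is needed, and one model attains the single-task rate on all tasks at once. The number of stored examples is optimal up to logarithmic factors. The constant $4$ is also optimal: without labels, any smaller constant can require a constant fraction of the memory needed to keep every teacher.

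## 1 INTRODUCTION

In continual learning (CL), tasks arrive one at a time, and the learner should stay accurate on earlier tasks without keeping all their data. *Memory-based methods* replay a few stored samples (Rebuffi et al., 2017). *Distillation methods* ask the new model, the student, to imitate an earlier model, the teacher (Li and Hoiem, 2017; Buzzega et al., 2020). Sharp analyses of forgetting mostly concern linear models (Evron et al., 2022; Zhao et al., 2024; Karpel et al., 2026).

Peng et al. (2026) obtained recovery guarantees for general nonlinear regression. In their setting, $T$ tasks have $m$ samples each and share a predictor with $p$ parameters. Their guarantees store $n\gtrsim p$ samples of every task, and their distillation bound for task $t$ is of order $4^{T-t}pT/n$. They leave open whether the exponential factor and the per-task storage can be removed. Behind both problems is a basic question: *how much memory does it take to keep every task at the accuracy it had when it was learned?*

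**Two Obstacles.** The following examples suggest that the answer should grow with $T$.

**Example 1.** Suppose the teacher is at distance $r$ from the truth on an old task, and a new task forces the model to move. The truth is an admissible move, so the student stays within $r$ of the teacher. In a nonconvex class it may land on the far side, at distance nearly $2r$ from the truth. Theorem 5 shows that this can happen at every task.

**Example 2.** Chen et al. (2022) proved that learning one classifier for $T$ realizable tasks can require memory proportional to $T$ times the VC dimension. In their model, the learner receives neither the identity of the test task nor access to old input distributions.

**The Proposed Method.** Our student is a pointwise trimmed mean over a weighted ensemble. While it is too far from the current teacher, we store one input with the teacher's output and reweight the ensemble. The input is sampled in proportion to a quantile of the ensemble's disagreement with the teacher, and the loss is normalized by that quantile. Each stored example then makes constant expected progress, *however small the errors already are*. This progress is measured by one potential function shared by all tasks. Replaying the examples reconstructs every earlier student exactly, so errors never compound.

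**Implications.** We obtain the following results.

- With $\tilde{\mathcal O}(p)$ examples in total, every task is retained within a factor $4+\varepsilon$ of its teacher's squared error bound (Section 3.2). The factor in Example 1 is paid once. No boundedness, moment equivalence, or similarity between input distributions is needed.
- With a few held-out labels and an extrapolated teacher, the factor becomes $1+\varepsilon$ (Section 3.3). Thus any procedure that learns each task to a known accuracy can be made almost free of forgetting.
- In the dependent-task model of Peng et al. (2026), with parametrized transformations, one model attains error $\tilde{\mathcal O}(\nu^2p/m)$ on every task, where $\nu^2$ is the noise level. It stores inputs from the first task only (Section 3.4).
- The memory and the constants in the first result are optimal, and the usual objectives forget exponentially for every choice of weights (Section 3.5).

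These results also locate the barrier in Example 2. It comes from remembering where the tasks' inputs lie, and it disappears when the task identity or those inputs are available.

## 2 PROBLEM SETUP

### 2.1 Tasks, Teachers, and Memory

**Tasks.** Task $t$ has input distribution $\mathcal D_t$ and real outputs $y=f^*(x)+v$, where $\mathbb E[v\mid x]=0$. The predictor $f^*$ is shared and belongs to a known class $\mathcal F$. Write $\|f\|_t^2=\mathbb E_{x\sim\mathcal D_t}f(x)^2$.

**Teachers.** While task $t$ is current, some procedure produces a teacher $h_t$, whose error is at most a known radius $r_t$. The procedure is arbitrary. The teacher may depend on the past and may lie outside $\mathcal F$. In Theorems 1 and 2, the learner can integrate and sample under $\mathcal D_t$ while task $t$ is current. Theorem 3 uses only $m$ samples per task.

**Memory and Outputs.** Memory is what the learner carries between tasks. We do not count memory used to produce the teachers; none is needed if they are trained from scratch. We consider two kinds of output.

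- A *task-aware* output is a function $c_t$ reconstructed from the memory and the index $t$.
- A *single model* is one function used for all tasks. To construct it, Theorem 1 uses the past input distributions and radii, but no past labels. Theorem 3 obtains the inputs from task dependency.

These correspond to task-incremental and domain-incremental learning (van de Ven et al., 2022).

**Dependent Tasks.** In the model of Peng et al. (2026), the inputs $x_{11},\dots,x_{1m}$ are i.i.d., and deterministic maps $g_t$ generate the later data:
$$x_{ti}=g_t(x_{1i},\dots,x_{t-1,i}),\qquad y_{ti}=f^*(x_{ti})+v_{ti}.\tag{1}$$

**Standard Distillation.** Given weights $\beta_t>0$ and all past inputs, the method they analyze computes
$$\hat f_k\in\arg\min_{f\in\mathcal F}\ \beta_k\sum_{i=1}^m\big(f(x_{ki})-y_{ki}\big)^2+\sum_{t<k}\beta_t\sum_{i=1}^m\big(f(x_{ti})-\tilde f_{t}(x_{ti})\big)^2.\tag{2}$$
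Here either $\tilde f_t=\hat f_{k-1}$ (*last-model teacher*) or $\tilde f_t=\hat f_t$ (*per-task teachers*).

### 2.2 Motivation and Context

**CL Context.** Knoblauch et al. (2020) and Chen et al. (2022) give memory barriers for learning one predictor. Balcan et al. (2015) and Pentina and Urner (2016) reuse earlier predictors and enlarge their representation only on sufficiently new tasks. Their bounds depend on a dimension of the family of task predictors. Schliserman et al. (2026) study CL in homogeneous deep networks through sequential projections. We compare each task with its own teacher, for an arbitrary class and at arbitrarily small error.

**Motivation from Online Learning and Compression.** The outline of our method is classical: predict from an ensemble, record only corrections, and replay the record. It draws on weighted majority (Littlestone and Warmuth, 1994), Aaronson's (2005) simulation of one-way protocols, the median mechanism (Roth and Roughgarden, 2010), and private multiplicative weights (Hardt and Rothblum, 2010). Weighted medians are also used for real-valued sample compression (Hanneke et al., 2019).

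For bounded squared loss, the standard analysis of exponential weights on random examples needs about $p/r^2$ examples to reach error $r^2$. At $r^2\approx p/m$, this is an entire task. Our quantile normalization removes the dependence on $r$, and the trimmed mean yields the sharp constant.

## 3 THEORETICAL CONTRIBUTIONS

We first state the assumptions and the update, then three recovery guarantees, and finally the lower bounds. Proofs are in the appendices.

### 3.1 Notations and Technical Assumptions

**Notations.** The symbol $\lesssim$ hides universal constants, and $\tilde{\mathcal O}$ also hides logarithmic factors. Fix $\eta\in(0,1/2)$, $\delta\in(0,1)$, and a probability measure $\pi$ on $\mathcal F$, called the prior. We assume that $f(x)$ is jointly measurable in $(f,x)$, and that $\|f^*\|_t$ and $\int\|f\|_t^2\,d\pi$ are finite.

**Assumption 1.** The distributions $\mathcal D_t$ and radii $r_t>0$ are nonrandom, and $\|h_t-f^*\|_t\le r_t$ for every $t$.

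**Assumption 2.** The set $G=\{f\in\mathcal F:\|f-f^*\|_t\le\eta r_t\text{ for all }t\}$ satisfies $\pi(G)\ge e^{-P}$.

**Example 3.** For a finite class with the uniform prior, take $P=\ln|\mathcal F|$. Suppose instead that $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^p$ has diameter at most $D$. If $\|f_\theta-f_{\theta'}\|_t\le L\|\theta-\theta'\|_2$ and $r_t\ge r$ for all $t$, the uniform prior on a net gives
$$P=p\ln\Big(1+\frac{2DL}{\eta r}\Big).$$
The size of the teachers does not enter $P$, so they may be heavily overparameterized.

**The Student.** The learner maintains a distribution $\mu$ on $\mathcal F$, initially $\pi$. Let $Q_x$ be the quantile function of $f(x)$ under $f\sim\mu$. The student is
$$c_\mu(x)=\frac1{1-2\eta}\int_\eta^{1-\eta}Q_x(u)\,du.$$

**The Update.** Fix a clipping level $M\in(0,\infty]$. We take $M=\infty$ except in Theorem 3(a). For a target function $a$, the procedure $\mathrm{Update}(a)$ has three steps.

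- (*Step 1*) Define
$$Z_f(x)=\min\{(f(x)-a(x))^2,M^2\},\qquad q(x)=\min\{s\ge0:\mu\{f:Z_f(x)>s\}\le\eta\}.$$
- (*Step 2*) Draw $x$ with density proportional to $q$ with respect to the current input distribution. Store $(t,x,a(x))$.
- (*Step 3*) Multiply the weight of each $f$ by $1-\eta\min\{Z_f(x),q(x)\}/q(x)$, and normalize.

Step 3 uses only $\mu$, $x$, and $a(x)$. The learner therefore keeps only the stored triples. Replaying those with task index at most $t$ reconstructs $c_t$, the student at the end of task $t$.

### 3.2 Recovery Guarantee 1: Distillation Without Labels

Define
$$N=\eta^{-3}\big(P+\ln(1/\delta)\big).$$

**Theorem 1.** *Let $\eta\le1/8$, and suppose Assumptions 1 and 2 hold. During task $t$, repeat $\mathrm{Update}(h_t)$ while $\|c_\mu-h_t\|_t>(1+4\eta)r_t$. With probability at least $1-\delta$, at most $N$ examples are ever stored, even over infinitely many tasks, and*
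$$\|c_t-f^*\|_t\le(2+4\eta)r_t\qquad\text{for every }t.$$
*On this event, for every $T$ there is $\hat f\in\mathcal F$ with $\|\hat f-c_t\|_t\le(2+4\eta)r_t$ for all $t\le T$. Every such single model satisfies*
$$\|\hat f-f^*\|_t\le(4+8\eta)r_t\qquad\text{for all }t\le T.$$

**Memory and Accuracy.** All but at most $N$ tasks contribute no example. In Example 3, improving the teachers increases the number of examples only logarithmically. Because each task is controlled separately, so is every weighted average of the errors.

**Distant Distributions.** The tasks may have disjoint supports and very different radii. The proof never compares two input distributions.

### 3.3 Recovery Guarantee 2: Extrapolated Distillation With Held-Out Labels

A student at distance $r_t$ from the teacher may be exactly right or may have twice the teacher's error. Labels distinguish these cases. In the second case, we aim beyond the teacher.

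After $h_t$ is fixed, draw $J$ blocks of $k_t$ fresh i.i.d. labeled examples. For a student $c$, let $\mathrm{MoM}(c)$ be the median of the block averages of $(y-h_t(x))(h_t(x)-c(x))$, and put
$$\widehat\Delta(c)=\|h_t-c\|_t^2+2\,\mathrm{MoM}(c).$$
This estimates $\|c-f^*\|_t^2-\|h_t-f^*\|_t^2$. The labeled examples are discarded when the task ends.

**Theorem 2.** *Let $\eta\le1/12$, and suppose Assumptions 1 and 2 hold for $T$ tasks. Suppose a fresh example of task $t$ satisfies $\mathbb E[(y-h_t(x))^2\mid x,h_t]\le\sigma^2$, and*
$$k_t\ge\frac{144\sigma^2}{\eta^2r_t^2},\qquad J\ge8\ln\frac{T(N+1)}\delta.$$
*While $\|c_\mu-h_t\|_t>3r_t$ or $\widehat\Delta(c_\mu)>16\eta r_t^2$, perform $\mathrm{Update}(a)$ with*
$$a=c_\mu+\frac{h_t-c_\mu}{6\eta}.$$
*With probability at least $1-2\delta$, at most $N$ examples are stored, and*
$$\|c_t-f^*\|_t^2\le\|h_t-f^*\|_t^2+17\eta r_t^2\qquad\text{for all }t\le T.$$

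**Number of Held-Out Labels.** If $r_t^2\asymp\sigma^2p/m$, the holdout has size $\tilde{\mathcal O}(m/(\eta^2p))$. For large $p$ this is a small fraction of the training set. The guarantee compares with the teacher's actual error, and the radius enters only through the last term.

### 3.4 Recovery Guarantee 3: Dependent Tasks

We now train the teachers by least squares and use only the samples in (1). Here $\mathcal D_t$ is the law of $x_{t1}$.

**Assumption 3.** The data follow (1). Given all inputs, the noises within each task are independent, centered, and sub-Gaussian with proxy variance $\nu^2>0$. The parameter set $\Theta\subset\mathbb R^p$ has diameter at most $D$. Moreover,
$$|f_\theta(x)-f_{\theta'}(x)|\le\psi(x)\|\theta-\theta'\|_2,\qquad \|\psi\|_t\le L\quad\text{for all }t.$$

**Assumption 4.** For all $f\in\mathcal F$ and all $t$, we have $\mathbb E_{\mathcal D_t}(f-f^*)^4\le\kappa^2\|f-f^*\|_t^4$. The sequence $(g_t)$ belongs to a known family indexed by an unknown $\phi\in\mathbb R^{p'}$.

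The moment ratio $\kappa$ is the one used by Peng et al. (2026). For a time-invariant dynamical system, $p'$ does not depend on $T$. For images rotated by a separate angle in each task, $p'=T-1$. The learner knows $T$ and the constants in the assumptions. Put
$$\Lambda=p\ln\Big(1+\frac{2DLm\sqrt{T/\delta}}\nu\Big)+\ln\frac{3T}\delta.$$
For a finite class, one may use $\Lambda=\ln(3T|\mathcal F|/\delta)$ instead.

**Theorem 3.** *Suppose Assumption 3 holds. Each of the following guarantees is achieved with probability at least $1-4\delta$.*

*(a) Suppose Assumption 4 holds and $m\ge n:=\lceil1500\kappa^2\Lambda\rceil$. The learner stores $n$ unlabeled inputs of task 1, one vector in $\mathbb R^{p'}$, and at most $64\Lambda$ records, each consisting of two indices and one number. After every task $T'\le T$, it outputs a single $\hat f\in\mathcal F$ with*
$$\max_{t\le T'}\|\hat f-f^*\|_t^2\lesssim\frac{\nu^2\Lambda}m.$$

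*(b) Suppose instead that $|f|\le B$ for all $f\in\mathcal F$. The maps $g_t$ may be arbitrary and unknown. The learner stores at most $64\Lambda$ examples, and its task-aware outputs satisfy*
$$\max_{t\le T}\|c_t-f^*\|_t^2\lesssim\frac{\big(\nu^2+B^2\ln(1+R)\big)\Lambda}m,\qquad R=mT\Big(1+\frac{2B\sqrt m}\nu\Big).$$

**Optimality of the Rate.** Even joint training cannot improve the worst-task order $\nu^2p/m$ in general. For a linear class with $g_t=0$ for $t>1$, the later tasks carry no information, and task 1 is ordinary linear regression.

**Remark 1.** The replay bound of Peng et al. (2026) stores $nT$ labeled samples. It gives error of order $p/n$ on an individual past task and $p/(nT)$ on average. Theorem 3(a) improves the first bound by a factor $m/n$, with $T$ times fewer stored inputs. It does not improve the second when $nT>m$.

**Remark 2.** If $n$ examples of every task are kept, one can avoid exponential forgetting by storing the outputs of separately trained teachers. Theorem 3 obtains the same order of accuracy without storing outputs for each task.

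### 3.5 Lower Bounds

An *$S$-bit distiller* knows $\mathcal F$, has unlimited shared randomness, receives $(\mathcal D_t,h_t,r_t)$ during task $t$, and keeps $S$ bits after each task. It has *factor $A$* if, for every $f^*\in\mathcal F$ and every input satisfying Assumption 1, with probability at least $2/3$ its final output is within $Ar_t$ of $f^*$ in $\|\cdot\|_t$ for all $t$.

**Theorem 4.**

*(a) Let $0<A<2$. For all $k,T$, there is a class of size $T2^k$ for which every task-aware distiller with factor $A$ has*
$$S\ge T\big((4-A^2)k/9-1\big).$$

*(b) Let $0<A<4$, let $K=\lceil1200/(4-A)^2\rceil$, and let $T-1$ be a positive multiple of $K$. There is a class of size at most $T2^K$ for which every single-model distiller with factor $A$ has $S\ge(T-1)/(4K)$. This holds even if its output may lie outside $\mathcal F$.*

*Parts (a) and (b) hold even if all distributions and radii are known throughout.*

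*(c) For every $A>0$ and all sufficiently large $k$, there is a class of size $2^k$ on $k$-bit inputs for which every task-aware distiller with factor $A$ on $4k^2$ tasks has $S>k^2/25$.*

**Sharp Thresholds.** On the instance in (a), Theorem 1 attains any fixed factor above $2$ with $\mathcal O((k+\ln T)\ln(2kT))$ bits. Below $2$, for large $k$, the memory jumps to order $kT$, the cost of keeping every teacher. In (b), it jumps from $\mathcal O(\ln^2T)$ to $\Omega(T)$ at factor $4$. In (c), Theorem 1 stores $\mathcal O(k)$ examples of $\mathcal O(k)$ bits, matching the lower bound.

The last theorem explains why a new rule is needed.

**Theorem 5.** *Fix $T\ge2$, $m\ge1$, $\nu>0$, and any positive weights $\beta_t$. There are instances satisfying Assumptions 3 and 4, with $p=\kappa=1$ and Gaussian noise, on which (2) behaves as follows.*

*(a) For the last-model teacher and any $\lambda\in(1,2)$, there is a class of $T+1$ functions for which, with probability at least $1/10$,*
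$$\|\hat f_T-f^*\|_1^2=\lambda^{2(T-1)}\nu^2/m.$$

*(b) For per-task teachers, there is a class of two functions for which, with probability at least a universal positive constant,*
$$\max_{t\le T}\|\hat f_T-f^*\|_t^2\ge\tfrac13(6/5)^{(T-1)/2}\nu^2/m.$$

By (a), the base $4$ in the distillation bound of Peng et al. (2026) cannot be lowered for the last-model teacher.

## 4 CONCLUSION

When tasks share a predictor, retaining all of them at nearly their teachers' accuracy takes a number of examples proportional to the complexity of that predictor. The number of tasks does not enter this count. Task dependency supplies the past inputs needed to turn this memory into a single model.

The results have three limitations. They require known error radii, which Theorem 3 derives from known problem constants. They preserve what each teacher learned, and do not pool weak evidence across tasks as joint training can. Finally, they concern memory and statistics: integrating over a general class, like minimizing (2) globally, can take exponential time. Efficient implementations for specific architectures remain open.

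---

# Supplementary Materials

## A Proof of Theorem 1

For the input distribution $\mathcal D$ used in an update, define
$$d(f,g)^2=\mathbb E_{\mathcal D}\min\{(f-g)^2,M^2\}.$$
This is a pseudometric, by Minkowski's inequality and the triangle inequality for $\min\{|\cdot|,M\}$.

Fix a nonrandom set $G$ with $\pi(G)\ge e^{-P}$. Call an update with student $c$ and target $a$ *valid* if $d(c,a)>0$ and one of the following holds:

- (V1) $M=\infty$ and $\sup_{f\in G}d(f,a)\le(1-2\eta)\,d(c,a)$.
- (V2) $\sup_{f\in G}d(f,a)^2\le\eta(1-2\eta)\,d(c,a)^2$.

*Proof of Theorem 1.* Take $G$ from Assumption 2. At any update, every $f\in G$ satisfies
$$\|f-h_t\|_t\le(1+\eta)r_t\le(1-2\eta)(1+4\eta)r_t<(1-2\eta)\|c_\mu-h_t\|_t.$$
The second inequality uses $\eta\le1/8$. Hence every update satisfies (V1). Proposition 1 below, with $k=\lfloor N\rfloor+1$, shows that there are at most $N$ updates with probability at least $1-\delta$.

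On that event every task ends, and its stopping rule gives
$$\|c_t-f^*\|_t\le(1+4\eta)r_t+r_t.$$
Thus $f^*$ meets the constraints defining $\hat f$. The triangle inequality through $c_t$ gives the bound for $\hat f$. ∎

### A.1 Proposition 1 and Its Proof

**Proposition 1.** *Allow the input distribution and the square-integrable target of each update to depend on everything preceding its random draw. The probability that at least $k$ updates occur and the first $k$ are valid is at most $e^{P-k\eta^3}$.*

*Proof.* Consider one valid update from $\mu$ to $\mu'$, and condition on everything before its draw. Define
$$W(x)=\int\min\{Z_f(x),q(x)\}\,d\mu(f),\qquad \overline W=\mathbb E_{\mathcal D}W,\qquad \bar q=\mathbb E_{\mathcal D}q.$$
Lemma 1 below gives $\bar q\ge d(c,a)^2>0$ and $\eta\bar q\le\overline W$. The latter is finite, because $\mu$ has bounded density with respect to $\pi$. The draw is therefore well defined.

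Lemma 1 also gives $\overline W\ge\eta\,d(c,a)^2$, and gives $\overline W\ge(1-2\eta)d(c,a)^2$ when $M=\infty$. Either validity condition thus implies
$$\sup_{f\in G}d(f,a)^2\le(1-2\eta)\overline W.\tag{3}$$

At the drawn input, let $\ell_f=\min\{Z_f,q\}/q\in[0,1]$. Let $\bar\ell$ be its average under $\mu$, and let $\ell_G$ be its average under $\mu(\cdot\mid G)$. The sampling density $q/\bar q$ cancels the denominator of $\ell_f$. Hence (3) gives
$$\mathbb E\bar\ell=\overline W/\bar q\ge\eta,\qquad \mathbb E\ell_G\le\sup_{f\in G}d(f,a)^2/\bar q\le(1-2\eta)\mathbb E\bar\ell.$$
By Step 3,
$$\frac{\mu(G)}{\mu'(G)}=\frac{1-\eta\bar\ell}{1-\eta\ell_G}=1+\frac{\eta\ell_G-\eta\bar\ell}{1-\eta\ell_G}\le1+\frac{\eta\ell_G}{1-\eta}-\eta\bar\ell.$$
Taking expectations,
$$\mathbb E\frac{\mu(G)}{\mu'(G)}\le1-\frac{\eta^2}{1-\eta}\,\mathbb E\bar\ell\le1-\eta^3.\tag{4}$$

Let $E_k$ be the event in the proposition, and let $\mu_k$ be the ensemble after $k$ updates. Put $Y_k=1/\mu_k(G)$ on $E_k$ and $Y_k=0$ elsewhere. Validity is determined before the draw, so (4) gives $\mathbb EY_k\le(1-\eta^3)\mathbb EY_{k-1}$. Finally, $Y_0\le e^P$, and $Y_k\ge1$ on $E_k$. ∎

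**Lemma 1.** *At every input,*
$$W\ge\eta q\qquad\text{and}\qquad\min\{(c_\mu-a)^2,M^2\}\le q.$$
*If $M=\infty$, then also $W\ge(1-2\eta)(c_\mu-a)^2$.*

*Proof.* For $0\le s<q$ we have $\mu\{Z_f>s\}>\eta$. Therefore
$$W=\int_0^q\mu\{Z_f>s\}\,ds\ge\eta q.$$

The second claim is immediate if $q=M^2$. Otherwise $q<M^2$, so $\mu\{|f-a|>\sqrt q\}\le\eta$. Since $Q_x$ is monotone,
$$|Q_x(u)-a|\le\sqrt q\qquad\text{for }\eta<u<1-\eta.$$
Averaging proves the second claim. When $M=\infty$, the same bound and Jensen's inequality give
$$(1-2\eta)(c_\mu-a)^2\le\int_\eta^{1-\eta}(Q_x(u)-a)^2du\le\int_0^1\min\{(Q_x(u)-a)^2,q\}\,du=W.\qquad∎$$

## B Proof of Theorem 2

Fix a task and omit its index. For a student $c$, write
$$u=\|h-c\|,\qquad \Delta=\|c-f^*\|^2-\|h-f^*\|^2=u^2+2\langle f^*-h,h-c\rangle.$$
By Cauchy–Schwarz,
$$u(u-2r)\le\Delta\le u(u+2r).\tag{5}$$

**An Update Is Valid When $\Delta\ge15\eta r^2$.** Put $K=1/(6\eta)$, so that $a=Kh-(K-1)c$ and $\|c-a\|=Ku$. Expanding the square gives
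$$\|f^*-a\|^2=\|h-f^*\|^2-(K-1)\Delta+K(K-1)u^2.$$
Since $\eta\le1/12$, we have $(K-1)\Delta\ge\frac52(1-6\eta)r^2\ge r^2$. Consequently,
$$\|f^*-a\|\le\sqrt{1-6\eta}\,\|c-a\|\le(1-3\eta)\|c-a\|.$$

If $u<6\eta r$, then (5) would give $\Delta<6\eta(2+6\eta)r^2\le15\eta r^2$. Hence $u\ge6\eta r$, that is, $\|c-a\|\ge r$. Every $f\in G$ therefore satisfies
$$\|f-a\|\le\|f^*-a\|+\eta r\le(1-2\eta)\|c-a\|,$$
which is (V1).

**Accuracy of the Tests.** Fix a student with $u\le3r$. The variable $(y-h)(h-c)$ has mean $\langle f^*-h,h-c\rangle$ and variance at most $9\sigma^2r^2$. By Chebyshev's inequality, a block average misses this mean by more than $\eta r^2/2$ with probability at most $1/4$. By Hoeffding's inequality, at least half the blocks do so with probability at most $e^{-J/8}$. Outside that event,
$$|\widehat\Delta-\Delta|\le\eta r^2.\tag{6}$$

Within a task, the holdout affects only the stopping time. Consider the students that would be produced by continuing to update, stopping only if $u=0$. This sequence is independent of the task's holdout. Apply a union bound to its first $\lfloor N\rfloor+1$ members, and then to all tasks. With probability at least $1-\delta$, (6) holds for every such student with $u\le3r$.

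**Conclusion.** On that event, consider any of the first $\lfloor N\rfloor+1$ updates. If $u>3r$, then (5) gives $\Delta\ge3r^2\ge15\eta r^2$. Otherwise $\widehat\Delta>16\eta r^2$, and (6) gives $\Delta\ge15\eta r^2$. The update is valid in both cases.

By Proposition 1, outside a further event of probability $\delta$ there are at most $N$ updates. Each task then stops at a student covered by (6), with $\widehat\Delta\le16\eta r^2$. Thus $\Delta\le17\eta r^2$. ∎

## C Proof of Theorem 3

**Teachers.** Put $\xi=\nu/\sqrt m$ and $\rho^2=19\nu^2\Lambda/m$. Since $\Lambda\ge1$, we have $\xi\le\rho/4$.

Take a maximal subset of $\Theta$ separated at scale $\xi/(L\sqrt{mT/\delta})$, and let $\mathcal F_0$ be the corresponding functions. For a finite class, take $\mathcal F_0=\mathcal F$. Comparing volumes gives
$$T|\mathcal F_0|e^{-\Lambda}\le\delta/3.$$
Let $f^\circ\in\mathcal F_0$ correspond to a net point nearest to a parameter of $f^*$. By Markov's inequality for $\psi^2$ and a union bound, with probability at least $1-\delta$,
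$$|f^\circ(x_{ti})-f^*(x_{ti})|\le\xi\qquad\text{for all }t,i.\tag{7}$$

Let $h_t$ minimize the squared loss on task $t$ over $\mathcal F_0$. We bound its error by the standard offset argument (Liang et al., 2015). Define
$$S_f=\sum_i(f-f^*)(x_{ti})^2,\qquad V_f=\sum_iv_{ti}(f-f^*)(x_{ti}).$$
Sub-Gaussianity gives $\mathbb E\exp\big((\pm4V_f-S_f)/(8\nu^2)\big)\le1$. With probability at least $1-\delta$, therefore,
$$4|V_f|\le S_f+8\nu^2\Lambda\qquad\text{for all }t\text{ and all }f\in\mathcal F_0.$$
Optimality of $h_t$ gives $S_{h_t}-2V_{h_t}\le S_{f^\circ}-2V_{f^\circ}$. Together with (7), this yields
$$S_{h_t}\le3S_{f^\circ}+16\nu^2\Lambda\le m\rho^2.\tag{8}$$

In both parts, take $\eta=1/4$, the uniform prior on $\mathcal F_0$, and $G=\{f^\circ\}$. By Proposition 1, the probability that all updates are valid and more than $64\Lambda$ occur is at most $\delta$.

### C.1 Proof of Part (a)

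**Regenerating Inputs.** Keep $x_{11},\dots,x_{1n}$ and a parameter $\phi$ that reproduces these $n$ trajectories up to the current task. When a new task arrives, regenerate the old inputs, append the new ones, and choose a parameter consistent with all of them. The true parameter is one such choice. Hence $x_{ti}$ remains available for every past $t$ and every $i\le n$.

Set $M^2=1500\kappa^2\rho^2$. Let $d_t$ be the pseudometric of Appendix A for the uniform distribution on $x_{t1},\dots,x_{tn}$. We use this distribution in the updates, so each stored input is specified by its indices $(t,i)$.

**Comparing Empirical and Population Errors.** For $f\in\mathcal F_0$, define
$$z_t(f)=\mathbb E_{\mathcal D_t}\min\{(f-f^*)^2,M^2\}.$$
We have $M^2\Lambda/m\le M^2\Lambda/n\le\rho^2$. By Lemma 2 and a union bound, with probability at least $1-\delta$ the following hold for all $t$ and all $f\in\mathcal F_0$:
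$$z_t(f)\le2S_f/m+2\rho^2,\qquad d_t(f,f^*)^2\le2z_t(f)+\rho^2,\qquad z_t(f)\le2d_t(f,f^*)^2+2\rho^2.\tag{9}$$
The first two inequalities and (8) give $d_t(h_t,f^*)\le3\rho$. By (7), $d_t(h_t,f^\circ)\le13\rho/4$.

**Distillation.** Repeat $\mathrm{Update}(h_t)$ while $d_t(c_\mu,h_t)>10\rho$. Every update satisfies (V2), because $(13/4)^2\le100/8$. Except with probability $\delta$, at most $64\Lambda$ records are stored.

**The Single Model.** After task $T'$, output any $\hat f\in\mathcal F_0$ with $d_t(\hat f,c_t)\le14\rho$ for all $t\le T'$. The function $f^\circ$ meets these constraints. Every such output satisfies
$$d_t(\hat f,f^*)\le14\rho+10\rho+3\rho=27\rho.$$
By (9), $z_t(\hat f)\le1460\rho^2$. Lemma 3 now gives
$$\min\{\|\hat f-f^*\|_t^2,\ 3000\rho^2\}\le2920\rho^2.$$
Thus $\|\hat f-f^*\|_t^2\le2920\rho^2$. The total failure probability is at most $4\delta$. ∎

### C.2 Proof of Part (b)

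Round the values of $h_t$ toward zero to multiples of $\xi$. Use $M=\infty$ and the empirical distribution of all $m$ current inputs. In its $L^2$ norm, (7) and (8) put the rounded teacher within $5\rho/4$ of $f^*$ and within $3\rho/2$ of $f^\circ$.

Update toward this teacher while the student is at empirical distance more than $3\rho$ from it. Every update satisfies (V1). Except with probability $\delta$, at most $N_0=\lfloor64\Lambda\rfloor$ examples are stored, and
$$\frac1m\sum_i(c_t-f^*)(x_{ti})^2\le(17\rho/4)^2\le19\rho^2.\tag{10}$$

We pass to population error by sample compression (Littlestone and Warmuth, 1986). Every student is bounded by $B$. If $m<2N_0$, the trivial bound $4B^2$ suffices, so assume $m\ge2N_0$.

A stored example is described by a task index, a trajectory index, and a rounded value. There are at most $R$ such triples, and at most $(1+R)^{N_0}$ lists of at most $N_0$ triples. Each list defines a student by replay, skipping any entry with $q=0$.

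For a fixed list, this student depends only on the trajectories named in the list. At least $m/2$ other trajectories remain, and they are i.i.d. and independent of it. Apply Lemma 2 to those trajectories, with range $4B^2$ and
$$s=N_0\ln(1+R)+\ln(T/\delta).$$
A union bound over lists and tasks shows that, with probability at least $1-\delta$, all these students satisfy
$$\|c-f^*\|_t^2\le\frac4m\sum_i(c-f^*)(x_{ti})^2+\frac{16B^2s}m.$$
Combining this with (10) proves the claim. The total failure probability is again at most $4\delta$. ∎

## D Proof of Theorem 4

Information is measured in nats. Let $Y$ consist of an $S$-bit state and the shared randomness. If $U_1,U_2,\dots$ are independent of each other and of that randomness, then
$$\sum_jI(U_j;Y)\le S\ln2.\tag{11}$$

**Part (a).** The domain is $[T]\times[k]$, and $\mathcal D_t$ is uniform on the block $\{t\}\times[k]$. The class consists of the functions with values in $\{\pm2\}$ on one block and zero elsewhere. Let $h_t$ equal an independent uniform sign vector $\omega_t$ on block $t$, and let $r_t=1$.

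For each $t$, the function equal to $2\omega_t$ on block $t$ and zero elsewhere satisfies Assumption 1 for the entire teacher sequence. Hence, for each $t$,
$$\mathbb P\big(\|c_t-2\omega_t\|_t\le A\big)\ge2/3.$$
For a fixed function $c$, this event is impossible if $\|c\|_t=0$. Otherwise it implies
$$\langle c,\omega_t\rangle_t\ge\frac{\|c\|_t^2+4-A^2}4\ge\frac{\|c\|_t\sqrt{4-A^2}}2.$$
By Hoeffding's inequality, its probability is at most $e^{-k(4-A^2)/8}$.

Let $Y$ contain the final state. Compare the joint law of $(\omega_t,Y)$ with the product of its marginals. Data processing on this event gives
$$I(\omega_t;Y)\ge\frac23\cdot\frac{k(4-A^2)}8-\ln2.$$
Sum over $t$, and use (11) and $12\ln2<9$.

**Part (b).** Partition $[T-1]$ into groups of size $K$. The class consists of the functions with values in $\{\pm2\}$ on one group and zero elsewhere. For $t<T$, task $t$ is the point mass at $t$, its teacher is an independent uniform sign $\omega_t$, and $r_t=1$. The last task is uniform on $[T-1]$, with $r_T=4/\sqrt{T-1}$. Let $Y$ contain the state before the last task.

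Fix a group $\Gamma$. Let $f^*=2\omega$ on $\Gamma$ and zero elsewhere. Choose $j\in\Gamma$ uniformly, and obtain $h_T$ from $f^*$ by changing the sign at $j$. Assumption 1 holds.

If the output $\hat f$ has factor $A$, then $\sum_x(\hat f-f^*)^2\le256$. The triangle inequality gives $\sum_x(\hat f-h_T)^2\le400$. Accuracy on task $j$ gives $|\hat f(j)-h_T(j)|\ge4-A$. Thus, with probability at least $2/3$, the set
$$\{x:|\hat f(x)-h_T(x)|\ge4-A\}$$
contains $j$ and has at most $400/(4-A)^2\le K/3$ elements. This set is a function of $(Y,h_T)$.

If $Y$ were independent of $\omega_\Gamma$, then $j$ would be independent of $(Y,h_T)$, and the same event would have probability at most $1/3$. Pinsker's inequality therefore gives $I(\omega_\Gamma;Y)\ge2/9$. Summing over groups and using (11) yields $S\ge(T-1)/(4K)$.

**Part (c).** We use the following theorem of Raz (2018). There is $\alpha>0$ such that a one-pass algorithm with at most $k^2/25$ bits of memory, given at most $2^{\alpha k}$ uniform examples of a uniformly random parity on $k$ bits, identifies that parity with probability $\mathcal O(2^{-\alpha k})$.

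Let $f^*$ be a uniformly random $\{\pm1\}$-valued parity. Task $t$ is a point mass at an independent uniform input $x_t$. Its teacher is the constant $f^*(x_t)$, and $r_t=1/(2A)$. Each task thus supplies exactly one parity example.

Suppose $S\le k^2/25$ and $T=4k^2$, and let $Y$ contain the final state. Applying (11) conditionally on $f^*$ gives some $t$ with
$$I(x_t;Y\mid f^*)\le(\ln2)/100.$$
The sign of $c_t(x_t)$ is correct with probability at least $2/3$. By Pinsker's inequality, the sign of $c_t$ is correct at a fresh uniform input with probability at least $0.6$.

The correlation of $\operatorname{sign}(c_t)$ with $f^*$ therefore has mean at least $0.2$, so it is at least $0.1$ with probability at least $0.1$. By Parseval's identity, at most $100$ parities have that much correlation. Guessing among them identifies $f^*$ with probability at least $10^{-3}$. For large $k$, this contradicts Raz's theorem. ∎

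## E Proof of Theorem 5

Give every sample of task $t$ the input $t$, so that the transformation is a unit shift. Take $f^*=0$ and independent $\mathcal N(0,\nu^2)$ noise. Any finite class containing $0$ then satisfies Assumptions 3 and 4 with $p=\kappa=1$.

Put $\xi=\nu/\sqrt m$. The label averages $\bar y_t$ are independent $\mathcal N(0,\xi^2)$ variables. Up to scaling and an additive constant, the objective (2) is
$$\mathcal J_k(f)=\beta_k(f(k)-\bar y_k)^2+\sum_{t<k}\beta_t(f(t)-\tilde f_t(t))^2.$$

**Part (a).** Take $\mathcal F=\{0,f_1,\dots,f_T\}$, where $f_j(1)=\lambda^{j-1}\xi$, $f_j(j+1)=H$, and $f_j$ vanishes elsewhere. Consider the event
$$\xi/2<\bar y_1<\xi,\qquad\max_t|\bar y_t|\le5\sqrt T\,\xi.$$
By Chebyshev's inequality and a union bound, its probability is at least $0.149-0.04>0.1$. On it, $\hat f_1=f_1$.

Suppose $\hat f_k=f_k$, and consider round $k+1$. The function $f_k$ pays $\beta_{k+1}(H-\bar y_{k+1})^2$, and each $f_j$ with $j<k$ pays at least $\beta_{j+1}H^2$. A sufficiently large fixed $H$ excludes all of these in every round.

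The remaining functions vanish on tasks $2,\dots,k+1$. The minimizer is therefore the one closest to $f_k$ on task 1. Since $\lambda-1<1$, this is $f_{k+1}$. By induction, $\hat f_T=f_T$.

These comparisons have positive margins. The example therefore survives a small perturbation that makes each $f_j$ nonzero on every task, as the nondegeneracy assumption of Peng et al. (2026) requires.

**Part (b).** Take $\mathcal F=\{0,f\}$ with $f\ge0$. Then
$$\mathcal J_k(f)-\mathcal J_k(0)=\beta_k\big(f(k)^2-2f(k)\bar y_k\big)+\sum_{t<k}e_t\beta_tf(t)^2,\tag{12}$$
where $e_t=-1$ if $\hat f_t=f$, and $e_t=1$ otherwise. Let $s\in[T]$ maximize $\beta_s(5/4)^{-s}$.

*Case $s\le T/2$.* Set $f(t)=0$ for $t<s$ and $f(s)=\xi$. For $k>s$, define $f(k)$ by
$$\beta_kf(k)^2=\frac12\sum_{t<k}\beta_tf(t)^2=\frac13(3/2)^{k-s}\beta_s\xi^2.$$
The choice of $s$ gives $f(k)^2\ge\frac13(6/5)^{k-s}\xi^2$.

By (12) and induction, $f$ wins every round from $s$ onward if $\bar y_s>\xi/2$ and $\bar y_k>-f(k)/2$ for all $k>s$. With $\Phi$ the standard normal distribution function, this has probability at least
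$$\Phi(-1/2)\prod_{j\ge1}\Phi\Big(\sqrt{(6/5)^j/12}\Big)>0.$$
The final squared error on task $T$ is then at least $\frac13(6/5)^{T/2}\xi^2$.

*Case $s>T/2$.* Set $f(s)=\xi$ and $f(1)^2=\beta_s\xi^2/(2\beta_1)$, and let $f$ vanish elsewhere. If $\bar y_s>\xi$, then (12) is at most $-\beta_s\xi^2/2$ in round $s$ and in every later round. This event has probability $\Phi(-1)$. On it, the final squared error on task 1 is
$$f(1)^2\ge\tfrac12(5/4)^{s-1}\xi^2\ge\tfrac13(6/5)^{(T-1)/2}\xi^2.\qquad∎$$

## F Auxiliary Lemmas

The first lemma is a standard Chernoff bound. The second is a standard truncation step in the small-ball method (Mendelson, 2015).

**Lemma 2.** *Let $\bar Z$ be the average of $k$ i.i.d. variables in $[0,b]$ with mean $z$, and let $s>0$. Each of the inequalities*
$$\bar Z\le2z+bs/k,\qquad z\le2\bar Z+2bs/k$$
*fails with probability at most $e^{-s}$.*

*Proof.* By convexity, $\mathbb Ee^{Z/b}\le e^{(e-1)z/b}$ and $\mathbb Ee^{-Z/b}\le e^{-(1-1/e)z/b}$. Multiply over the sample and apply Markov's inequality. Then use $e-1\le2$ and $1-1/e\ge1/2$. ∎

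**Lemma 3.** *If $Z\ge0$ and $\mathbb EZ^2\le\kappa^2(\mathbb EZ)^2<\infty$, then*
$$\mathbb E\min\{Z,M^2\}\ge\tfrac12\min\{\mathbb EZ,\ 2M^2/\kappa^2\}.$$

*Proof.* Assume $\mathbb EZ>0$. Put $w=\min\{\mathbb EZ,2M^2/\kappa^2\}$ and $Z'=wZ/\mathbb EZ\le Z$. For all $z\ge0$, we have $\min\{z,M^2\}\ge z-z^2/(4M^2)$. Hence
$$\mathbb E\min\{Z,M^2\}\ge\mathbb E\min\{Z',M^2\}\ge w-\frac{\kappa^2w^2}{4M^2}\ge\frac w2.\qquad∎$$
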